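# A Clock in the Wrong Label: A Short Proof of the Inductive Bias of Natural Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Kerekes, Mészáros and Huszár showed that when a classifier with a full-rank Jacobian follows natural gradient flow on the logistic loss, its training logits grow asymptotically linearly in the direction of the labels. Their proof transfers the flow to logit space and solves a nonlinear differential equation there. We give a proof that needs neither step. For binary labels, the Fisher information of a datapoint is minus the outer product of the scores of the two labels. The equation defining the flow is therefore a linear relation among per-example gradients. Comparing coefficients shows that the log-probability of every wrong label falls at unit speed, and the theorem follows. The argument covers every solution of the flow equation, even when the Fisher matrix is singular.

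## 1 Introduction

An overparametrized classifier can fit its training set in many ways, and the optimizer decides which fit is returned. On separable data, Euclidean gradient descent leads linear models to large-margin solutions (Soudry et al., 2018), in a norm that depends on the parametrization (Gunasekar et al., 2018). Kerekes et al. (2021) found a different behaviour for natural gradient flow (NGF). Their main result, Theorem 4, applies to linear and nonlinear models alike:

> *If the Jacobian of the training logits has full row rank, NGF drives the logits along an asymptotically linear path whose direction is the label vector.*

They first prove that NGF is invariant under reparametrization, by factoring the pseudoinverse of a matrix product. They then compute and invert the Fisher matrix in logit coordinates, integrate the resulting nonlinear equation, and take a limit with L'Hôpital's rule. Classical information geometry can replace the nonlinear equation by a linear one (Section 4.1), but that route also begins by moving the flow to a space of distributions and computing the natural gradient there.

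In this note we stay in parameter space and never solve for the natural gradient. The following fact can be read off the definition of the flow:

> *The log-probability of each wrong label decreases at unit speed.*

Our contributions are these:

- We prove the theorem at full strength from one identity and one comparison of coefficients (Theorem 2). The proof uses no invariance principle and no matrix inverse or pseudoinverse, and the only function it integrates is a constant.
- We deduce the result for linear models, including convergence in direction to the minimum-norm least squares solution, which Kerekes et al. state without proof (Theorem 1).

The theorem and the explicit trajectory are due to Kerekes et al. What we add is the shorter derivation. We start by fixing definitions.

## 2 Background

### 2.1 Binary classification with logistic loss

Fix inputs $\mathbf x_1,\dots,\mathbf x_N$ and labels $\mathbf y\in\{-1,1\}^N$. A classifier with parameters $\mathbf w\in\mathbb R^P$ has training logits $\mathbf s(\mathbf w)=(s_1,\dots,s_N)$, assumed differentiable in $\mathbf w$. All gradients are taken with respect to $\mathbf w$. The Jacobian $J=\partial\mathbf s/\partial\mathbf w$ has rows $\nabla s_n^\top$.

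At the $n$th datapoint, the model gives the right and the wrong label the probabilities

$$
p_n=\frac1{1+e^{-y_ns_n}},\qquad q_n=1-p_n .
$$

Both lie in $(0,1)$, and

$$
y_ns_n=\log\frac{1-q_n}{q_n},\qquad \nabla\log p_n=y_nq_n\nabla s_n. \tag{1}
$$

The logistic loss is $\mathcal L=-\sum_n\log p_n$.

### 2.2 Natural gradient flow

Natural gradient methods (Amari, 1998) precondition the gradient with the Fisher information matrix. On the training inputs this matrix is

$$
F=\sum_{n=1}^N\Big[p_n\,\nabla\log p_n\,(\nabla\log p_n)^\top+q_n\,\nabla\log q_n\,(\nabla\log q_n)^\top\Big].
$$

Equivalently, $F=\mathbb E[\nabla\mathcal L\,\nabla\mathcal L^\top]$ with labels drawn independently from the model: the cross terms vanish because each score has mean $\nabla(p_n+q_n)=0$. This is the normalization used in the original proof of the theorem. Dividing $F$ by $N$ only replaces $t$ by $Nt$ below.

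The matrix $F$ is singular when $P>N$. As in Kerekes et al. (2021), an *NGF* is any differentiable curve $\mathbf w_t$, $t\ge0$, such that

$$
F(\mathbf w_t)\,\dot{\mathbf w}_t+\nabla\mathcal L(\mathbf w_t)=0. \tag{2}
$$

We call the particular choice $\dot{\mathbf w}=-F^+\nabla\mathcal L$, where $F^+$ is the Moore–Penrose inverse, the *pseudoinverse flow*.

## 3 Natural Gradient Flow and the Probability of the Wrong Label

We first state the result for linear models, whose logits are $\mathbf s=X\boldsymbol\beta$ with $X=(\mathbf x_1\cdots\mathbf x_N)^\top$.

**Theorem 1** (cf. Kerekes et al., 2021, Theorem 3). *Let $X\in\mathbb R^{N\times D}$ have rank $N$. Every NGF satisfies $X\boldsymbol\beta_t=t\mathbf y+\mathbf c+O(e^{-t})$ for a constant vector $\mathbf c$. From every starting point, the pseudoinverse flow has a unique solution on $[0,\infty)$, and this solution satisfies $\boldsymbol\beta_t/t\to X^+\mathbf y$.*

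*Proof sketch.* The first claim is the case $J=X$ of the next theorem. The pseudoinverse flow has its velocity in the row space of $X$, so its logits determine it. Appendix A gives the full proof.

We now give the main theorem with its complete proof.

**Theorem 2** (Kerekes et al., 2021, Theorem 4, with explicit remainder). *Let $P\ge N$, and let $\mathbf w_t$ be an NGF on the logistic loss along which $J$ has full rank. Put $a_n=q_n(\mathbf w_0)\in(0,1)$. Then for all $n$ and all $t\ge0$,*

$$
y_ns_n(\mathbf w_t)=t-\log a_n+\log(1-a_ne^{-t}). \tag{3}
$$

*In particular, $\mathbf s(\mathbf w_t)=t\mathbf y+\mathbf c+O(e^{-t})$, where $c_n=-y_n\log a_n$.*

*Proof.* Since $p_n+q_n=1$, we have $\nabla q_n=-\nabla p_n$ and $\frac1{p_n}+\frac1{q_n}=\frac1{p_nq_n}$. Therefore

$$
F=\sum_n\Big(\frac1{p_n}+\frac1{q_n}\Big)\nabla p_n\nabla p_n^\top=-\sum_n\nabla\log p_n\,(\nabla\log q_n)^\top. \tag{4}
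$$

By the chain rule, equation (2) thus reads

$$
\sum_n\Big(1+\frac{d}{dt}\log q_n\Big)\nabla\log p_n=0. \tag{5}
$$

By (1), the vectors $\nabla\log p_n$ are nonzero multiples of the rows of $J$, so they are linearly independent. Every coefficient in (5) must vanish, which gives $\log q_n=\log a_n-t$. Substituting this into $y_ns_n=\log\frac{1-q_n}{q_n}$ yields (3). ∎

*Remark.* Formula (3) involves only the labels and the initial logits. Two models that satisfy the rank condition and start with equal training logits therefore keep equal training logits, whichever solutions of (2) they follow. Applied to linear models on $X$ and $XA^\top$, with $A$ invertible, this is Theorem 1 of Kerekes et al.

*Remark.* As in the original theorem, the existence of the flow and the rank condition are hypotheses. If they hold only on an interval $[0,T)$, the same proof gives (3) on that interval.

## 4 Summary and Discussion

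For binary labels, each term of the Fisher matrix contains the corresponding term of the loss gradient as a factor. The rank condition lets us cancel these factors, and what remains says that $-\log q_n$ is a clock. A margin $y_ns_n$ differs from $-\log q_n$ only by $\log p_n$, which tends to zero. This is why all margins grow at the same asymptotic rate.

### 4.1 Other related work

**The original proof:** Kerekes et al. (2021) reach the equation $\dot u=1+e^{-u}$ for each margin $u=y_ns_n$ and integrate it to $\log(1+e^u)=t+c$. This is our relation $-\log q_n=t-\log a_n$. In their argument it comes after the invariance statement, the lemma on the Fisher matrix of the logits, and a separation of variables. In ours its derivative is a coefficient of the defining equation. We know of no later proof devoted to their theorem.

**Linearization in dual coordinates:** Nakamura (1994) and Fujiwara and Amari (1995) showed that certain gradient flows on statistical manifolds become linear after a Legendre transformation. Datar and Ay (2025) give a recent account for the Kullback–Leibler divergence on the open simplex. The law $q_n=a_ne^{-t}$ is the Bernoulli instance of this phenomenon, with the target on the boundary. One can therefore assemble another proof of Theorem 2: show that the parameter flow projects to the natural gradient flow on a product of Bernoulli families (see van Oostrum et al., 2022, for such projection results), then compute that flow in mean coordinates. Equation (5) does the work of both steps. For squared loss, Zhang et al. (2019) use a full-rank Jacobian to analyse natural gradient descent through the training outputs.

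**Formulas for the Fisher matrix:** The middle expression in (4) is standard and appears in Pascanu and Bengio (2013). Our step is to split its denominator $p_nq_n$ between the two gradient factors. The argument closest in form to ours is that of Wu et al. (2024). They treat the *empirical* Fisher matrix $\sum_n\nabla\log p_n(\nabla\log p_n)^\top$, and use the Woodbury identity to show that its update reduces all per-example losses equally, to first order. By (4), the true Fisher matrix has the same shape, with $-\log q_n$ in the second factor.

### 4.2 Q&A

*Q: Can the rank condition be dropped?* No. Take a linear model with $\mathbf x_1=(1,0)$, $\mathbf x_2=(2,0)$ and $\mathbf y=(1,1)$. The data are separable and $P=N$, but $s_2=2s_1$ for all parameters, so $\mathbf s/t$ cannot converge to $\mathbf y$.

*Q: Where does the sigmoid matter?* Only in (1). The law $q_n=a_ne^{-t}$ holds under log loss for any differentiable probabilities $p_n\in(0,1)$ whose gradients are linearly independent along the flow. The sigmoid converts this exponential decay into linear growth of the logits.

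*Q: Is the argument limited to two classes?* No. For softmax outputs, the same comparison of coefficients shows that the log-probability of every wrong class falls at unit speed. Appendix B has the statement and proof.

## References

S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 10(2):251–276, 1998.

A. Datar and N. Ay. Convergence properties of natural gradient descent for minimizing KL divergence. *Transactions on Machine Learning Research*, 2025. arXiv:2504.19259.

A. Fujiwara and S. Amari. Gradient systems in view of information geometry. *Physica D*, 80:317–327, 1995.

S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*, 2018.

A. Kerekes, A. Mészáros, and F. Huszár. Depth without the magic: Inductive bias of natural gradient descent. arXiv:2111.11542, 2021.

Y. Nakamura. Gradient systems associated with probability distributions. *Japan Journal of Industrial and Applied Mathematics*, 11:21–30, 1994.

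R. Pascanu and Y. Bengio. Revisiting natural gradient for deep networks. arXiv:1301.3584, 2013.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 19, 2018.

J. van Oostrum, J. Müller, and N. Ay. Invariance properties of the natural gradient in overparametrised systems. arXiv:2206.15273, 2022.

X. Wu, W. Yu, C. Zhang, and P. Woodland. An improved empirical Fisher approximation for natural gradient descent. *NeurIPS*, 2024. arXiv:2406.06420.

G. Zhang, J. Martens, and R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. *NeurIPS*, 2019. arXiv:1905.10961.

## Appendix A: Proof of Theorem 1

*Proof.* The first claim is Theorem 2 with $J=X$.

For the second, let $R$ be the row space of $X$. By (1) and (4),

$$
F=\sum_np_nq_n\,\mathbf x_n\mathbf x_n^\top,\qquad \nabla\mathcal L=-\sum_ny_nq_n\,\mathbf x_n .
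$$

So $F$ is symmetric with range $R$, and $\nabla\mathcal L\in R$. It follows that $-F^+\nabla\mathcal L$ is the unique $\mathbf v\in R$ with $F\mathbf v=-\nabla\mathcal L$. A solution of the pseudoinverse flow is thus exactly an NGF with velocity in $R$.

Let $\mathbf s_t$ be the curve defined by (3), so that $\mathbf s_0=X\boldsymbol\beta_0$. Since $X^+X$ is the identity on $R$, Theorem 2 shows that any solution satisfies

$$
\boldsymbol\beta_t=\boldsymbol\beta_0+X^+(\mathbf s_t-\mathbf s_0). \tag{6}
$$

Conversely, define $\boldsymbol\beta_t$ by (6) for all $t\ge0$. Its velocity lies in $R$, and its logits are $\mathbf s_t$ because $XX^+=I$. Hence $\log q_n=\log a_n-t$, so (5) holds, and (5) is equivalent to (2). This proves existence and uniqueness. Dividing (6) by $t$ gives $\boldsymbol\beta_t/t\to X^+\mathbf y$, the minimum-norm solution of $X\boldsymbol\beta=\mathbf y$. ∎

## Appendix B: Proof of the statement about several classes

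Let $y_n\in\{1,\dots,K\}$, and let $p_{nk}=e^{s_{nk}}/\sum_je^{s_{nj}}$ for differentiable logits $s_{nk}$. Write $\mathbf g_{nk}=\nabla\log p_{nk}$. The loss is $\mathcal L=-\sum_n\log p_{ny_n}$, and the Fisher matrix is $F=\sum_{n,k}p_{nk}\,\mathbf g_{nk}\mathbf g_{nk}^\top$.

**Statement.** *Suppose that along an NGF the $N(K-1)$ vectors $\nabla(s_{nk}-s_{ny_n})$, $k\ne y_n$, are linearly independent. Then for every $n$ and every $k\neq y_n$,*

$$
p_{nk}(\mathbf w_t)=p_{nk}(\mathbf w_0)\,e^{-t},\qquad (s_{ny_n}-s_{nk})(\mathbf w_t)=t-\log p_{nk}(\mathbf w_0)+O(e^{-t}).
$$

*Proof.* Expanding the product and using $\sum_kp_{nk}=1$ and $\sum_kp_{nk}\mathbf g_{nk}=0$, we get

$$
\sum_{n,k}p_{nk}\big(1+\mathbf g_{nk}^\top\dot{\mathbf w}\big)\big(\mathbf g_{nk}-\mathbf g_{ny_n}\big)=F\dot{\mathbf w}-\sum_n\mathbf g_{ny_n}=F\dot{\mathbf w}+\nabla\mathcal L=0 .
$$

The terms with $k=y_n$ vanish. The remaining vectors $\mathbf g_{nk}-\mathbf g_{ny_n}=\nabla(s_{nk}-s_{ny_n})$ are independent, so $\frac d{dt}\log p_{nk}=\mathbf g_{nk}^\top\dot{\mathbf w}=-1$ for $k\ne y_n$. This gives the first formula, and hence $p_{ny_n}=1-O(e^{-t})$. The second follows from $s_{ny_n}-s_{nk}=\log p_{ny_n}-\log p_{nk}$. ∎
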